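# Dykstra's Algorithm with Supporting Balls: A Second Nonlinear Extension of Bregman's Optimization Method

Claude

*Autonomous unpublished manuscript*

Bregman, Censor and Reich observed that Dykstra's algorithm represents each constraint set by a supporting half-space. We ask which other shapes allow every step to remain a projection. In dimension at least two the answer, for the Euclidean distance, is balls and their complements, and there is an analogous answer for Bregman distances. The resulting algorithm stores one more number per set and, for convex sets, converges under the hypotheses of their theorem.

For Euclidean projection onto a nonempty intersection of sets, each an intersection of balls of radius $R$, all but $O(T^2(R/\varepsilon)^2\log(2TR/\varepsilon))$ iterates lie within $\varepsilon\le R$ of the solution, where $T$ is the constant of the almost cyclic control. This bound needs no constraint qualification and depends neither on the dimension nor on the projected point. Its order in $\varepsilon$ is attained, whereas Dykstra's algorithm can need order $\varepsilon^{-3}$ steps.

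One of the sets may instead be any closed convex set, or a nonconvex set whose reach exceeds both $R$ and the distance to the intersection. The bound then depends on that distance and on the reach, and in the nonconvex case some steps may be farthest point or linear minimization problems.

*Keywords:* Bregman projection, Dykstra's algorithm, positive reach, strongly convex set

*2020 Mathematics Subject Classification:* 41A50, 65K05, 90C25, 90C26

## 1. Introduction

Dykstra's algorithm [13] computes the point of an intersection $C=C_1\cap\dots\cap C_m$ of closed convex sets which is nearest to a given point $x^0$. It visits the sets one at a time, projects once per visit, and remembers one correction vector for each set. Boyle and Dykstra [6] proved convergence whenever $C\neq\emptyset$, and Han [16] and Gaffke and Mathar [15] treated the method as dual ascent. Versions with Bregman projections were studied by Censor and Reich [10] and Bauschke and Lewis [4]; see also Tseng [21].

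Bregman, Censor and Reich [8] gave the corrections a geometric meaning. Each correction describes a half-space which supports the corresponding set, and the current iterate minimizes a Lagrangian built from these half-spaces. A step removes one half-space, minimizes over the true set in its place, and records a new half-space. On this basis they identified Dykstra's algorithm as the nonlinear extension of Bregman's method [7] for linear inequalities.

A half-space, however, says nothing about the curvature of the set it supports. This suggests a question. *Can the half-spaces be replaced by tighter supporting sets while each step remains a single projection, and what is gained by doing so?*

We show that the constraint functions available for this purpose are those of the form $\mu f+\text{affine}$, where $f$ is the objective. For the Euclidean distance they describe balls, half-spaces and complements of balls. They lead to another extension of Bregman's method, which has two advantages over Dykstra's in the Euclidean case.

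The first concerns strongly convex sets, that is, intersections of balls of a known radius $R$. For a fixed control, the number of iterates with error above $\varepsilon$ is at most of order $(R/\varepsilon)^2\log(R/\varepsilon)$ as $\varepsilon\to0$, uniformly over all such sets with a common point and over all $x^0$. The logarithm cannot be removed. For Dykstra's algorithm the same number can be of order $dR^2/\varepsilon^3$, where $d=\operatorname{dist}(x^0,C)$.

The second concerns nonconvexity. If one of the sets merely has reach greater than $\max\{R,d\}$, the new algorithm still converges to the globally nearest point, with no transversality assumption. Dykstra's algorithm can diverge under the same hypotheses.

Rates for Dykstra's algorithm are known for polyhedra (Deutsch and Hundal [12]), when a dual solution exists (Chambolle and Pock [11], Pang [19]), and for cone reducible sets under relative interior and genericity conditions (Wang and Pong [23]). Barros, Guigues, Behling and Santos [2] obtain rates for Halpern iterations under Hölder error bounds. We know of no earlier bound for a method of Dykstra's type which is uniform both in $x^0$ and in the relative position of nonpolyhedral sets.

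Section 2 derives the algorithm and its basic identities. Section 3 contains the two convergence theorems. Section 4 gives the lower bounds, the divergence example, and an explanation of the gain.

Balls have been used in related ways before. Lin and Han [17] and Auslender, Shefi and Teboulle [1] approximate constraint sets by balls from the inside, and Bubeck, Lee and Singh [9] combine balls which contain an unconstrained minimizer. The removal and refitting of one quadratic term at a time resembles Minka's expectation propagation [18]. The geometry of strongly and weakly convex sets which we use is due to Vial [22] and Federer [14].

Throughout, $\|\cdot\|$ is the Euclidean norm on $R^n$, and the terminology of convex analysis follows [20]. A set is *$R$-convex* if it is a nonempty intersection of one or more closed balls of radius $R$. A closed set has *reach at least $r$* if each point at distance less than $r$ from it has a unique nearest point in it. A vector $a$ is a *proximal normal* to $K$ at $u\in K$ if, for some $\sigma$, we have $\langle a,y-u\rangle\le\sigma\|y-u\|^2$ for all $y\in K$.

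## 2. The algorithm and preliminary results

We keep the class of objectives of [8]. The convex function $f$ has a closed domain with nonempty interior $S$. It is continuous and strictly convex on $\operatorname{dom}f$ and differentiable on $S$. With
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
the following are required.

**D1** The sets $\{x\in S\mid D_f(y,x)\le t\}$ are bounded, for $y\in\operatorname{dom}f$ and real $t$.

**D2** A bounded sequence $\{y^k\}\subseteq\operatorname{dom}f$ converges to $\bar x$ whenever $D_f(y^k,x^k)\to0$ for some $\{x^k\}\subseteq S$ converging to $\bar x$.

**D3** $D_f(\bar x,x^k)\to0$ whenever $\{x^k\}\subseteq S$ converges to $\bar x$.

**D4** $\nabla f(x^0)=0$ at some $x^0\in S$.

**D5** $f$ is a Legendre function.

The problem is
$$\min f(x),\qquad x\in C\cap\operatorname{dom}f. \tag{2.1}$$

We first determine which constraint functions can be stored. The *Bregman projection* of $z\in S$ onto a closed convex set $K$ which meets $S$ is the minimizer of $D_f(\cdot,z)$ over $K\cap\operatorname{dom}f$. Call $g\in C^1(S)$ *of projection type* if there is a point $z\in S$ whose Bregman projection onto every such $K$ minimizes $g$ over $K\cap S$.

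Suppose that one set is represented by an inequality $q\le0$ and another by a half-space, whose multiplier may or may not vanish. A step on a third set then minimizes either $f+q$ or $f+q+\langle b,\cdot\rangle$.

**Proposition 2.1.** *Let $n\ge2$, $q\in C^1(S)$ and $b\ne0$. If $f+q$ and $f+q+\langle b,\cdot\rangle$ are both of projection type, then $q-\mu f$ is affine for some real $\mu$.*

**Proof.** Put $g=f+q$. Let $z,z'$ be the points associated with the two functions, and write $\zeta=\nabla f(z)$, $\zeta'=\nabla f(z')$. Taking $K=R^n$ gives $\nabla g(z)=0$ and $\nabla g(z')=-b$, so $z\neq z'$.

Let $x\in S$, $x\ne z$, and $\xi=\nabla f(x)$. Then $x$ is the Bregman projection of $z$ onto $\{y\mid\langle\xi-\zeta,y-x\rangle\ge0\}$. Hence $\nabla g(x)=\alpha(x)(\xi-\zeta)$ for a scalar $\alpha(x)$. In the same way $\nabla g(x)+b=\beta(x)(\xi-\zeta')$ for $x\ne z'$. With $\alpha_0=\alpha(z')$ we have $b=-\alpha_0(\zeta'-\zeta)$, and therefore
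$$(\alpha(x)-\beta(x))(\xi-\zeta')+(\alpha(x)-\alpha_0)(\zeta'-\zeta)=0 .$$
Thus $\alpha(x)=\alpha_0$ if $\xi$ is off the line through $\zeta$ and $\zeta'$. Such $x$ are dense in $S$, because $\nabla f$ is a homeomorphism of $S$ onto an open set [20, Theorem 26.5]. So $\nabla g=\alpha_0(\nabla f-\zeta)$ on $S$. □

We use such functions in two settings.

**Setting B.** The function $f$ satisfies **D1**–**D5**. The sets $C_i$ are closed and convex, each meets $S$, and $C\cap\operatorname{dom}f\ne\emptyset$.

**Setting E.** Here $f(x)=\frac12\|x-x^0\|^2$, $m\ge2$, $C\ne\emptyset$ and $d=\operatorname{dist}(x^0,C)$. The sets $C_2,\dots,C_m$ are $R$-convex, and $\kappa_2=\dots=\kappa_m=1/R$. The set $C_1$ and the constants $\kappa_1,\lambda$ fall under one of three cases:

- (a) $C_1$ is $R$-convex, $\kappa_1=1/R$ and $\lambda=1$;
- (b) $C_1$ is closed and convex, $\kappa_1=0$ and $\lambda=1$;
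- (c) $C_1$ has reach at least $r>\max\{R,d\}$, $\kappa_1=-1/r$ and $\lambda=r/(r-\max\{R,d\})$.

For instance, solid ellipsoids are $R$-convex for large $R$. Compact $C^2$ submanifolds and complements of open balls have positive reach.

In Setting E every proximal normal $a$ to $C_i$ at $u$ satisfies
$$\langle a,y-u\rangle+\tfrac12\kappa_i\|a\|\,\|y-u\|^2\le0\qquad\text{for all }y\in C_i. \tag{2.2}$$
For convex sets this is the normal inequality. For $R$-convex sets it is the supporting ball property [22], and for sets of positive reach it is [14, Theorem 4.8(7)].

**Algorithm 2.2.**

1. **Data at the $k$-th step:** a point $x^k\in S$ and $m$ functions
$$q_i^k=\mu_i^kf+\langle b_i^k,\cdot\rangle-\alpha_i^k,$$
with $q_i^k\le0$ on $C_i\cap\operatorname{dom}f$. Put $w_k=1+\sum_i\mu_i^k$.

2. **Initialization:** $\nabla f(x^0)=0$, and all $\mu_i^0$, $b_i^0$, $\alpha_i^0$ vanish.

3. **Iterative step:** let $i=i_k$.

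   3.1. Take for $x^{k+1}$ a minimizer of $F_k=f+\sum_{j\ne i}q_j^k$ over $C_i\cap\operatorname{dom}f$.

   3.2. Put $u_i^{k+1}=x^{k+1}$, $a_i^{k+1}=-\nabla F_k(x^{k+1})$, and
   $$q_i^{k+1}(y)=\langle a_i^{k+1},y-u_i^{k+1}\rangle+\mu_i^{k+1}D_f(y,u_i^{k+1}). \tag{2.3}$$
   In Setting B, $\mu_i^{k+1}\ge0$ is any number for which $q_i^{k+1}\le0$ on $C_i\cap\operatorname{dom}f$. In Setting E, $\mu_i^{k+1}=\kappa_i\|a_i^{k+1}\|$.

   3.3. Leave all quantities with index $j\ne i$ unchanged.

4. **Control sequence:** for some integer $T\ge m$, any $T$ consecutive terms of $\{i_k\}_{k\ge0}$ include each of $1,\dots,m$.

**Remark 2.3.** In Setting B the choice $\mu_i^k=0$ is always allowed, and it gives Algorithm 2.4 of [8]. If $n\geq2$ and $C_i$ is a half-space, no other choice is possible. To see this, evaluate (2.3) at a point $y\ne u_i^{k+1}$ of $C_i\cap S$ at which its linear term vanishes. Thus for linear inequalities Algorithm 2.2 is again Bregman's method.

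**Remark 2.4.** Put $v_k=w_k-\mu_i^k$, where $i=i_k$. By (2.5) below, $F_k$ differs by a constant from $v_kf-\langle w_k\nabla f(x^k)+b_i^k,\cdot\rangle$. Hence, when $v_k>0$ and $f$ is co-finite, Step 3.1 is a Bregman projection. In Setting E, with the origin at $x^0$ and $v_k>0$, the whole step is
$$\begin{gathered}
z=(w_kx^k+b_i^k)/v_k,\qquad x^{k+1}=P_{C_i}z,\qquad a=v_k(z-x^{k+1}),\\
\mu_i^{k+1}=\kappa_i\|a\|,\qquad b_i^{k+1}=a-\mu_i^{k+1}x^{k+1},\qquad w_{k+1}=v_k+\mu_i^{k+1},
\end{gathered}$$
where $P_{C_i}$ is the nearest point map. Only $b_i^k$ and $\mu_i^k$ need be stored for each set.

We have $v_k\ge1$ except in case (c) with $i\ge2$. There $v_k$ may be zero or negative, and Step 3.1 is then a linear minimization or a farthest point problem over the compact convex set $C_i$.

In Setting E, if $\mu_i^k\ne0$, completing the square in (2.3) gives
$$q_i^k(y)=\tfrac12\mu_i^k\big(\|y-c_i^k\|^2-\kappa_i^{-2}\big),\qquad c_i^k=u_i^k-a_i^k/\mu_i^k. \tag{2.4}$$
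So $q_i^k\le0$ describes a supporting ball of radius $R$, or the exterior of a ball of radius $r$. If $\kappa_i\neq0$ and $\mu_i^k=0$, then $q_i^k=0$, and we omit that term from sums involving centres. We write $M_k=\sum_{i\ge2}\mu_i^k$.

In both settings define
$$L_k=f+\sum_{i=1}^mq_i^k,\qquad\varphi_k=L_k(x^k).$$

**Lemma 2.5.** *In either setting Algorithm 2.2 is well-defined, $w_k>0$, and*
$$L_k(y)=\varphi_k+w_kD_f(y,x^k)\qquad(y\in\operatorname{dom}f), \tag{2.5}$$
$$\varphi_{k+1}-\varphi_k\ge w_kD_f(x^{k+1},x^k), \tag{2.6}$$
$$f(y)-\varphi_k=w_kD_f(y,x^k)+\sum_{i}|q_i^k(y)|\qquad(y\in C\cap\operatorname{dom}f). \tag{2.7}$$

**Proof.** For $k=0$, (2.5) holds and $w_0=1$. Assume (2.5) and $w_k>0$ for some $k$, and let $i=i_k$. On $C_i\cap\operatorname{dom}f$ we have $F_k\ge L_k$. The level sets of $L_k$ are bounded, since it is a closed convex function with a unique minimizer. Hence $x^{k+1}$ exists.

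In Setting B, $F_k$ is Legendre and $C_i$ meets $S$. So $x^{k+1}\in S$, and $a_i^{k+1}$ is normal to $C_i$ there. In Setting E, $F_k$ is a polynomial of degree at most two, so $a_i^{k+1}$ is a proximal normal and (2.2) applies. In both settings Step 3.2 can therefore be carried out with $q_i^{k+1}\le0$ on $C_i\cap\operatorname{dom}f$.

The function $L_{k+1}=F_k+q_i^{k+1}$ is $w_{k+1}f$ plus an affine function, and its gradient vanishes at $x^{k+1}$. This proves (2.5) for $k+1$. Moreover,
$$\varphi_{k+1}=F_k(x^{k+1})=L_k(x^{k+1})-q_i^k(x^{k+1})\ge L_k(x^{k+1}),$$
which gives (2.6). Identity (2.7) restates (2.5).

It remains to show that $w_{k+1}>0$, which is clear except in case (c). For a point $x^*\in C$ nearest to $x^0$ we have $\varphi_{k+1}\le F_k(x^*)\le d^2/2$. Suppose $w_{k+1}\le0$. Then $-\mu_1^{k+1}\ge1+M_{k+1}$, and $L_{k+1}\le\varphi_{k+1}$ everywhere. But (2.4) gives
$$2L_{k+1}(c_1^{k+1})\ge(1+M_{k+1})r^2-M_{k+1}R^2\ge r^2>d^2,$$
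a contradiction. □

Call $k\ge1$ a *checkpoint* if $i_{k-1}=1$. Write $\ell_k=\|x^{k+1}-x^k\|$.

**Lemma 2.6.** *In Setting E the following hold.*

(i) $w_{k+1}\le w_k(1+\ell_k/R)$ *for all $k$.*

(ii) $1+M_k\le\lambda w_k$ *at every checkpoint.*

(iii) *In case* (a), $w_k\ge d/(3R)$ *for $k\ge1$, and $d^2/2-\varphi_1\le2Rd$.*

**Proof.** (i) Let $i=i_k$ and $g=\nabla q_i^k(x^{k+1})$, with $a_i^k=0$ before the first visit to $C_i$. By (2.3),
$$\|g\|^2=\|a_i^k\|^2+2\mu_i^kq_i^k(x^{k+1}).$$
Since $q_i^k(x^{k+1})\le0$, we get $\kappa_i\|g\|\le\kappa_i\|a_i^k\|=\mu_i^k$, whatever the sign of $\kappa_i$. By (2.5), $a_i^{k+1}=g-w_k(x^{k+1}-x^k)$. Hence $\mu_i^{k+1}\le\mu_i^k+|\kappa_i|w_k\ell_k$, and $|\kappa_i|\le1/R$.

(ii) Only case (c) needs proof. Let $x^*\in C$ be nearest to $x^0$, so that $\|c_i^k-x^*\|\le R$ for $i\ge2$. The point $x^k$ is a point of $C_1$ nearest to
$$z=\Big(x^0+\sum_{i\ge2}\mu_i^kc_i^k\Big)\Big/(1+M_k).$$
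Therefore
$$\|a_1^k\|=(1+M_k)\|z-x^k\|\le(1+M_k)\|z-x^*\|\le d+M_kR.$$
It follows that $w_k=1+M_k-\|a_1^k\|/r\ge(1+M_k)/\lambda$.

(iii) The equation $\nabla L_k(x^k)=0$ reads
$$w_k(x^k-x^*)=x^0-x^*+\sum_i\mu_i^k(c_i^k-x^*).$$
Each $C_i$ has diameter at most $2R$, so $\|x^k-x^*\|\le2R$ for $k\geq1$. Thus $d\le2Rw_k+R(w_k-1)\le3Rw_k$. Finally, $\varphi_1=\frac12\|x^1-x^0\|^2\ge\frac12\max\{d-2R,0\}^2$, which gives the last assertion. □

## 3. Convergence

The first theorem shows that the freedom to choose $\mu_i^k$ costs nothing under the hypotheses of [8, Theorem 3.1]. Its proof adapts the argument given there; the additional ingredient is a bound on $w_k$.

**Theorem 3.1.** *In Setting B, let $I_1\subseteq\{1,\dots,m\}$ be such that $C_i$ is polyhedral for $i\notin I_1$, and let there be a point*
$$\bar y\in\operatorname{dom}f\cap C\cap\bigcap_{i\in I_1}\operatorname{ri}C_i.$$
*Then every sequence $\{x^k\}$ generated by* Algorithm 2.2 *converges to the solution of* (2.1).

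**Proof.** Put $Y=C\cap\operatorname{dom}f$. We proceed in four steps.

*Step 1.* Here $w_k\ge1$. By (2.6), (2.7) and **D1**, the sequence $\{\varphi_k\}$ increases to a limit not exceeding $\inf_Yf$, the iterates are bounded, and $D_f(x^{k+1},x^k)\to0$.

Let $x^{k_t}\to\bar x$. Repeated use of **D2** gives $x^{k_t+j}\to\bar x$ for $1\le j\le T$. Hence $u_i^{k_t+T}\to\bar x$ for every $i$, and $\bar x\in Y$. If $Y$ is a single point, the proof is finished.

*Step 2.* Otherwise take distinct $y_1,y_2\in Y$. For all $x\in S$,
$$D_f(y_1,x)+D_f(y_2,x)\ge f(y_1)+f(y_2)-2f\big(\tfrac12(y_1+y_2)\big)>0.$$
So (2.7) shows that $\{w_k\}$ is bounded, and with it each $\{\mu_i^k\}$.

For $k\ge T$ the point $u_i^k$ is one of the iterates. Thus (2.7) also shows that, for each fixed $y\in Y$, the numbers
$$\langle a_i^k,u_i^k-y\rangle=|q_i^k(y)|+\mu_i^kD_f(y,u_i^k) \tag{3.1}$$
are bounded in $k$.

*Step 3.* We claim that, for some $\rho$,
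$$\langle a_i^k,u_i^k-y\rangle\le\rho\|u_i^k-y\|\qquad(y\in Y,\ k\ge T,\ 1\le i\le m). \tag{3.2}$$

For $i\in I_1$, let $h^k$ be the component of $a_i^k$ parallel to the affine hull of $C_i$. The set $C_i$ contains a relative ball of some radius $\delta>0$ about $\bar y$, so $\delta\|h^k\|\le\langle a_i^k,u_i^k-\bar y\rangle$. Thus $\{h^k\}$ is bounded, and (3.2) follows.

For $i\notin I_1$, write $C_i=\{y\mid\langle n_l,y\rangle\le\beta_l\text{ for all }l\}$, with finitely many $l$. Then $a_i^k=\sum_l\tau_l^kn_l$, where $\tau_l^k\ge0$, and $\tau_l^k=0$ unless $\langle n_l,u_i^k\rangle=\beta_l$. Hence
$$\langle a_i^k,u_i^k-y\rangle=\sum_l\tau_l^k(\beta_l-\langle n_l,y\rangle).$$
If the $l$-th inequality is strict at some point of $Y$, then $\{\tau_l^k\}$ is bounded, by Step 2. The $l$-th term is then at most a constant times $\|u_i^k-y\|$. The remaining terms vanish on $Y$. This proves the claim.

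*Step 4.* By (3.1), (3.2) and (2.7),
$$f(\bar x)-\varphi_k\le w_kD_f(\bar x,x^k)+\rho\sum_i\|u_i^k-\bar x\|\qquad(k\geq T).$$
Along $k=k_t+T$ the right side tends to zero, by **D3**. So every cluster point minimizes $f$ over $Y$, and the minimizer is unique. □

We turn to Setting E. For $k\ge T$ let
$$s_k=\ell_{k-T+1}+\dots+\ell_{k-1}$$
be the length of the path through the last $T$ iterates. These iterates include all the $u_i^k$, so $\|x^k-u_i^k\|\le s_k$.

**Theorem 3.2.** *In Setting E, the set $C$ has a unique point $x^*$ nearest to $x^0$, and every sequence generated by* Algorithm 2.2 *converges to $x^*$. Moreover:*

(i) *At every checkpoint $k\ge T$ with $s_k\le R$,*
$$\|x^k-x^*\|^2\le3\lambda Rs_k. \tag{3.3}$$

(ii) *For $0<\varepsilon\le R$, let $N(\varepsilon)$ be the number of indices $k\geq0$ with $\|x^k-x^*\|>\varepsilon$. There is an absolute constant $A$ such that, in case* (a),
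$$N(\varepsilon)\le AT^2\,\frac{R^2}{\varepsilon^2}\,\log\frac{2TR}{\varepsilon}, \tag{3.4}$$
*and, in cases* (b) *and* (c),
$$N(\varepsilon)\le A\lambda^2T^2\left(\frac{R^2}{\varepsilon^2}\,\log\frac{2\lambda T(R+d)}{\varepsilon}+\frac{d^2}{R^2}\right). \tag{3.5}$$

(iii) *The same bounds hold for the first checkpoint $k\ge T$ at which $s_k\le\varepsilon^2/(12\lambda R)$.*

**Proof.** Put $f^*=d^2/2$, and for the moment let $x^*$ be any point of $C$ nearest to $x^0$. By Lemma 2.5, $0=\varphi_0\le\varphi_k\le f^*$ and
$$\tfrac12w_k\|x^k-x^*\|^2\le f^*-\varphi_k. \tag{3.6}$$
Let $\omega=\max\{1,d/(3R)\}$ in case (a), and $\omega=1/\lambda$ otherwise. By Lemma 2.6, $w_k\ge\omega$ at checkpoints. The proof has five steps.

*Step 1.* We show that, for $k\ge T$,
$$\varphi_k-\varphi_{k-T+1}\ge\frac{w_k\min\{s_k,R\}^2}{6T}. \tag{3.7}$$
We may assume that $\sigma=\min\{s_k,R\}>0$. Let $j_0$ be the largest index with $\ell_{j_0}+\dots+\ell_{k-1}\ge\sigma$. Put $\ell'_j=\ell_j$ for $j_0<j<k$, and choose $\ell'_{j_0}\le\ell_{j_0}$ so that the $\ell_j'$ sum to $\sigma$.

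The function $t^2/(1+t/R)$ increases on $[0,\infty)$. So Lemma 2.6(i) gives, for $j_0\le j<k$,
$$w_j\ell_j^2\ge\frac{w_{j+1}(\ell'_j)^2}{1+\ell'_j/R}\ge w_k(\ell'_j)^2\prod_{l=j}^{k-1}(1+\ell'_l/R)^{-1}\ge\frac{w_k(\ell'_j)^2}{3}.$$
The last inequality uses $\exp(\sigma/R)\le3$. Summing (2.6) and applying the Cauchy–Schwarz inequality yields (3.7). In particular, $s_k\to0$ along the checkpoints.

*Step 2.* Next we compare two Lagrangians at the same point. Let $k\ge T$ be a checkpoint. Then $q_1^k(x^k)=0$, while $q_i^k(x^k)\ge-\|a_i^k\|s_k=-\mu_i^kRs_k$ for $i\ge2$. Hence
$$f(x^k)\le\varphi_k+M_kRs_k. \tag{3.8}$$

Suppose that $s_k\le R$, and let $k'$ be any other checkpoint. Since $x^k\in C_1$, we have $q_1^{k'}(x^k)\le0$. For $i\ge2$ the point $x^k$ is within $s_k$ of $C_i$, so (2.4) gives
$$q_i^{k'}(x^k)\le\tfrac12\mu_i^{k'}\big((R+s_k)^2-R^2\big)\le\tfrac32\mu_i^{k'}Rs_k.$$
Evaluate $L_{k'}$ at $x^k$, and use (2.5), (3.8) and Lemma 2.6(ii). The result is
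$$\varphi_{k'}-\varphi_k+\tfrac12w_{k'}\|x^{k'}-x^k\|^2\le\tfrac32\lambda Rs_k\,(w_k+w_{k'}). \tag{3.9}$$

*Step 3.* There is an infinite sequence of checkpoints $k'$ along which
$$(f^*-\varphi_{k'})/w_{k'}\to0. \tag{3.10}$$
This is evident if the weights are unbounded along the checkpoints. Suppose they are bounded. By (3.6) the checkpoint iterates have a cluster point $\bar x$, which lies in $C$ because $s_k\to0$. Then (3.8) gives $f^*\le f(\bar x)\le\lim\varphi_k$, and (3.10) follows.

By (3.6) and (3.10), $x^{k'}\to x^*$. Since this holds for every choice of $x^*$, the nearest point is unique. Adding (3.6) to (3.9), we obtain
$$w_k\|x^k-x^*\|^2+w_{k'}\|x^k-x^{k'}\|^2\le2(f^*-\varphi_{k'})+3\lambda Rs_k(w_k+w_{k'}).$$
Division by $w_k+w_{k'}$ shows that
$$\min\{\|x^k-x^*\|^2,\|x^k-x^{k'}\|^2\}\le2(f^*-\varphi_{k'})/w_{k'}+3\lambda Rs_k.$$
Letting $k'\to\infty$ proves (3.3).

Every index $l\ge T$ is followed by a checkpoint $k\in[l,l+T-1]$, and $\|x^l-x^k\|\le s_k$. Hence the whole sequence converges to $x^*$.

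*Step 4.* Fix $0<\eta\le R$. Let $J$ be a finite set of checkpoints $k\ge T$ with $s_k>\eta$, any two of which differ by at least $T$. Put
$$\Gamma=(f^*-\varphi_1)/(\omega R^2).$$
We claim that
$$|J|\le6T\Gamma+111\lambda T\,\frac R\eta\Big(1+\log_2\max\Big\{1,\frac{6T\Gamma R^2}{\eta^2}\Big\}\Big). \tag{3.11}$$

The intervals $[k-T+1,k]$, $k\in J$, are disjoint. So the increments (3.7) for $k\in J$ sum to at most $\Gamma\omega R^2$. It follows that at most $6T\Gamma$ elements of $J$ have $s_k>R$, and that all the others satisfy
$$\omega\le w_k\le6T\Gamma\omega R^2/\eta^2.$$
Divide these other elements into classes $W\le w_k<2W$, with $W=\omega,2\omega,4\omega,\dots$. It suffices to show that each class has at most $111\lambda TR/\eta$ elements.

Let $k_1<\dots<k_P$ be one class, and put $t_j=(\varphi_{k_P}-\varphi_{k_j})/W$. The weights may leave $[W,2W)$ between these indices; this does not affect (3.9) or (3.7), which give
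$$0\le t_j\le6\lambda Rs_{k_j},\qquad t_{j-1}-t_j\ge\frac{s_{k_j}^2}{6T}\quad(j\geq2). \tag{3.12}$$

Put $\tau=6\lambda R\eta$. Since $s_{k_j}>\eta$, the number of $j$ with $t_j\le\tau$ is at most
$$1+6T\tau/\eta^2\le37\lambda TR/\eta.$$
If $2^\nu\tau<t_j\le2^{\nu+1}\tau$ for an integer $\nu\ge0$, then $2^\nu\eta<s_{k_j}\le R$. By (3.12), the number of such $j$ is at most
$$1+\frac{6T\,2^\nu\tau}{4^\nu\eta^2}\le\frac{37\lambda TR}{2^\nu\eta}.$$
Summation over $\nu$ gives $P\le111\lambda TR/\eta$, and (3.11) is proved.

*Step 5.* Take $\eta=\varepsilon^2/(12\lambda R)$. If a checkpoint $k\ge T$ has $s_k\le\eta$, then $\|x^k-x^*\|\le\varepsilon/2$ by (3.3), and $s_k\le\varepsilon/2$. So $x^{k-T+1},\dots,x^k$ are all within $\varepsilon$ of $x^*$.

Only finitely many checkpoints $k\geq T$ have $s_k>\eta$. Select $J$ among them from left to right, each time taking the first one which exceeds the previous selection by at least $T$. Any index $l\ge T$ whose next checkpoint has $s_k>\eta$ is then within $T-1$ of an element of $J$. Hence
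$$N(\varepsilon)\le T+(2T-1)|J|,$$
and the checkpoint in (iii) is at most $2T+(2T-1)|J|$.

In case (a), Lemma 2.6(iii) gives $\Gamma\le6$. In the other cases $\Gamma\le\lambda d^2/(2R^2)$. Substitution in (3.11) gives (3.4), (3.5) and (iii). □

## 4. Connections, comparisons and interpretation

One family of problems shows both that (3.4) has the right order in $\varepsilon$ and that Dykstra's algorithm satisfies no such bound. We take $R=1$; other radii follow by scaling.

**Proposition 4.1.** *Let $0<\varepsilon\le1/8$ and $t>0$. There are two $1$-convex sets in the plane with a common point, and a point $x^0$ with $d\le t+1/4$, for which the following hold under the control $1,2,1,2,\dots$.*

(i) *Dykstra's iterates stay farther than $\varepsilon$ from $x^*$ for at least $t/(32\varepsilon^3)$ sweeps.*

(ii) *If $t=1$, the iterates of* Algorithm 2.2 *in case* (a) *stay farther than $\varepsilon$ from $x^*$ for at least $\log(1+1/(8\varepsilon))/(12\varepsilon^2)$ sweeps.*

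**Proof.** Put $\theta=2\varepsilon$, $p=(\sin\theta,1-\cos\theta)$ and $c=(0,-1)$. Let $C_1$ be the intersection of the unit discs centred at $(0,1)$ and at $p-(1,0)$. Let $C_2$ be the unit disc centred at $c$, and let $x^0=p+(t,0)$. Then $C=\{0\}$.

The vectors $(\sin\theta,-\cos\theta)$ and $(1,0)$ are normal to $C_1$ at its vertex $p$. Write $\|p-c\|=1+\gamma$. Since $(1+\gamma)^2=5-4\cos\theta$, we have $0<\gamma\le\theta^2$. Let $p'$ be the projection of $p$ onto $C_2$. As $\|p\|=2\sin(\theta/2)$ and $\theta\le1/4$, both $p$ and $p'$ have norm greater than $\varepsilon$.

In either algorithm, suppose that a sweep begins with $\nabla q_2(p)=M(p-c)$, where $M\geq0$. This holds initially with $M=0$. In the step on $C_1$,
$$-\nabla F_k(p)=(t,0)-M(p-c)=M\,\frac{2-\cos\theta}{\cos\theta}\,(\sin\theta,-\cos\theta)+(t-2M\tan\theta)(1,0).$$
So this step returns $p$ if $2M\tan\theta\le t$, and in particular if $M\le t/(4\theta)$.

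In Dykstra's algorithm the next step projects $c+(1+M)(p-c)$ onto $C_2$. It returns $p'$ and replaces $M$ by
$$M+\gamma/(1+\gamma)\le M+\theta^2.$$
After $j$ such sweeps $M\le j\theta^2$, which proves (i).

In Algorithm 2.2 we have $q_2=\frac12M(\|\cdot-c\|^2-1)$. If $w$ is the current weight, the next step projects $c+\frac{w}{w-M}(p-c)$ onto $C_2$. It returns $p'$ and replaces $M$ by $M+w\gamma$. For $t=1$,
$$w=1+M+\|(1,0)-M(p-c)\|\le3(1+M).$$
After $j$ such sweeps $1+M\le\exp(3\theta^2j)$, which proves (ii). □

The two recursions in this proof explain the gain. Near a tangency the corrections must become large before the iterates can approach the solution. Dykstra's algorithm enlarges them by at most the length of a step, which accounts for stalling of the kind studied in [3]. In Algorithm 2.2 the increment is multiplied by $w_k$, and $w_k$ itself grows with the corrections. Arithmetic growth is thereby replaced by geometric growth.

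Step 4 of Theorem 3.2 is the general form of this observation. Within one dyadic range of weights, (3.12) is the recursion familiar from block coordinate descent [5], and only logarithmically many ranges can contain a sweep of a prescribed length.

For nonconvex sets the difference is one of convergence.

**Proposition 4.2.** *Let $0<R<r$, $0<t<r$ and $0\le h\le R$. In the plane let $x^0=(r,t)$ and $C_1=\{x\mid\|x\|\ge r\}$, and let $C_2$ be the disc of radius $R$ centred at $c_h=(r-R+h,0)$. Then* Algorithm 2.2 *converges to the point of $C$ nearest to $x^0$. For all sufficiently small $h\geq0$, Dykstra's iteration does not converge, however its nearest points are selected.*

**Proof.** Since $(r,0)\in C$, we have $d\le t<r$, and case (c) of Theorem 3.2 applies.

In Dykstra's iteration the two corrections sum to $x^0-x^k$. The first equals $-\alpha u_1^k/r$ with $0\le\alpha\le r$, because no point is farther than $r$ from $C_1$. The second equals $\beta(u_2^k-c_h)$ with $\beta\ge0$, and has norm $\beta R$.

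If $x^k\to y$, then $y\in C$, and passing to a subsequence gives
$$x^0-y=-\alpha y/r+\beta(y-c_h),\qquad0\le\alpha\le r,\quad0\le\beta R\le r+\|x^0-y\|.$$
As $h\to0$, the set $C$ shrinks to $(r,0)$. The second coordinate of the right side then tends to zero uniformly in $y\in C$, while that of the left side tends to $t$. So the equation is impossible for small $h$. □

For $h>0$ the intersection in this example has interior points, so the failure is not caused by a missing constraint qualification. The corrections required at the solution simply exceed the reach of $C_1$. In Algorithm 2.2 the curvature stored for the other sets compensates for this. By Lemma 2.6, every point which it projects onto $C_1$ lies within $\max\{R,d\}<r$ of that set.

Theorem 3.1 contains [8, Theorem 3.1] as the case $\mu_i^k\equiv0$. Theorem 3.2 is independent of the rate results in [11, 12, 19, 23]: it asks more of the individual sets and nothing of their relative position, apart from a common point. When the sets are themselves balls of radius $R$, Algorithm 2.2 is coordinate ascent on the $m$ Lagrange multipliers of their quadratic inequalities. In general the stored balls move, as the half-spaces do in [8]. Pang's modification [19] goes in a different direction, keeping the half-spaces and adding a quadratic programming step.

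Three limitations should be noted.

- Theorem 3.2 is Euclidean, requires the curvature bounds $\kappa_i$ to be known, and allows only one set which is not strongly convex.
- Bounds (3.4) and (3.5) count all inaccurate iterates of the infinite run, but do not assert that these are the initial ones. An accurate iterate is identified by the test in part (iii).
- Proposition 4.1(ii) concerns Algorithm 2.2 alone. We do not claim that its order is optimal among all projection methods, and methods with momentum, such as those in [11, 19], may have a better dependence on $\varepsilon$.

## References

[1] A. Auslender, R. Shefi, M. Teboulle: A moving balls approximation method for a class of smooth constrained minimization problems, SIAM Journal on Optimization 20 (2010) 3232–3259.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos: New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

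[3] H. H. Bauschke, R. S. Burachik, D. B. Herman, C. Y. Kaya: On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections, arXiv:2001.06747 (2020).

[4] H. H. Bauschke, A. S. Lewis: Dykstra's algorithm with Bregman projections: a convergence proof, Optimization 48 (2000) 409–427.

[5] A. Beck, L. Tetruashvili: On the convergence of block coordinate descent type methods, SIAM Journal on Optimization 23 (2013) 2037–2060.

[6] J. P. Boyle, R. L. Dykstra: A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics 37, Springer (1986) 28–47.

[7] L. M. Bregman: The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Computational Mathematics and Mathematical Physics 7 (1967) 200–217.

[8] L. M. Bregman, Y. Censor, S. Reich: Dykstra's algorithm as the nonlinear extension of Bregman's optimization method, Journal of Convex Analysis 6 (1999) 319–333.

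[9] S. Bubeck, Y. T. Lee, M. Singh: A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187 (2015).

[10] Y. Censor, S. Reich: The Dykstra algorithm with Bregman projections, Communications in Applied Analysis 2 (1998) 407–419.

[11] A. Chambolle, T. Pock: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI Journal of Computational Mathematics 1 (2015) 29–54.

[12] F. Deutsch, H. Hundal: The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, Numerical Functional Analysis and Optimization 15 (1994) 537–565.

[13] R. L. Dykstra: An algorithm for restricted least squares regression, Journal of the American Statistical Association 78 (1983) 837–842.

[14] H. Federer: Curvature measures, Transactions of the American Mathematical Society 93 (1959) 418–491.

[15] N. Gaffke, R. Mathar: A cyclic projection algorithm via duality, Metrika 36 (1989) 29–54.

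[16] S.-P. Han: A successive projection method, Mathematical Programming 40 (1988) 1–14.

[17] A. Lin, S.-P. Han: A class of methods for projection on the intersection of several ellipsoids, SIAM Journal on Optimization 15 (2004) 129–138.

[18] T. P. Minka: Expectation propagation for approximate Bayesian inference, Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence (2001) 362–369.

[19] C. H. J. Pang: The supporting halfspace-quadratic programming strategy for the dual of the best approximation problem, arXiv:1601.01174 (2016).

[20] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, 1970.

[21] P. Tseng: Dual coordinate ascent methods for non-strictly convex minimization, Mathematical Programming 59 (1993) 231–247.

[22] J.-P. Vial: Strong and weak convexity of sets and functions, Mathematics of Operations Research 8 (1983) 231–259.

[23] X. Wang, T. K. Pong: Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026 (2023).
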